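# A Divide-and-Conquer Algorithm for Eigenvalues and Singular Values at Almost the Bit Cost of a Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We give a randomised divide-and-conquer algorithm that diagonalises any complex matrix $A$ of order $n$, $\|A\|\le 1$, with backward error $2^{-b}$. If matrices with $b$-bit entries can be multiplied in $n^\omega b$ bit operations up to logarithmic factors, its expected cost is $n^\omega b\,(nb)^{o(1)}$ bit operations. The earlier bounds known to us for general matrices contain a higher power of $n$ or of $b$.

The main difficulty is to divide the spectrum into parts of comparable size when most eigenvalues lie in a tight cluster. We prove that, after a suitable triangular similarity transformation, a fraction of the digits of the matrix determines a comparable fraction of the unknown digits of the cluster's position. The matrix may be far from normal. The cluster can therefore be located by a recursion on the precision.

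The same cost suffices for Schur and singular value decompositions with backward error $2^{-b}$. Conversely, one diagonalisation yields a matrix product to nearly the same accuracy.

## 1 Introduction

Given a complex matrix $A$ of order $n$ with $\|A\|\le1$ and an integer $b$, we compute a non-singular $V$ and a diagonal $\Lambda$ such that

$$\|A-V\Lambda V^{-1}\|\le 2^{-b}.\tag{1}$$

No assumption is made about the separation or conditioning of the eigenvalues. The algorithm is randomised, its output is always correct, and for every fixed $\epsilon>0$ its expected cost is $O(n^{\omega+\epsilon}b^{1+\epsilon})$ bit operations. Here $\omega$ is any exponent for which matrix multiplication is available, in the sense specified below.

Our starting point is the divide-and-conquer method for singular values sketched by Chandrasekaran and Ipsen, Section 4.3 in [3]. They distinguish a phase in which two groups of singular values become separated from a phase in which the coupling between the groups decays. They also point out a conflict. A division in the middle balances the work but may offer little separation, whereas a division at the best gap need not be balanced. The same conflict arises for eigenvalues, and we resolve it for arbitrary square matrices.

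Spectral division goes back to Beavers and Denman [2], and Demmel, Dumitriu and Holtz [6] combined it with fast matrix multiplication. Banks, Garza-Vargas, Kulkarni and Srivastava [1] were the first to achieve (1) in nearly matrix multiplication time. For $b\ge\log n$ they use $O(n^\omega b^2)$ operations on numbers with $O(b^4\log n)$ bits, which amounts to about $n^\omega b^6$ bit operations. Colbrook computes Schur decompositions with logarithmic precision, in cubic time up to logarithmic factors [5], and he regularises the eigenproblem deterministically [4]. Stronger results are available for Hermitian matrices [10, 18, 20].

In this literature $b$ is usually regarded as a logarithmic quantity. But the input has about $n^2b$ bits, so every additional factor $b$ is a polynomial loss. Algebraic methods, which solve the harder problem of forward approximation, pay in powers of $n$ instead. For $a$-bit entries, the eigenvalue algorithm in [13] spends about $n^{\omega+1}a$ bit operations on the characteristic polynomial. The Jordan form algorithm in [7] takes about $n^{\omega+3}a+n^4a^2+n^\omega b$.

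Bisection meets a natural obstacle at $n^\omega b^2$. Counting the eigenvalues in a region supplies at most $\log(n+1)$ bits of information. Locating a cluster to $b$ bits by counts alone therefore takes on the order of $b/\log n$ counts, each costing about $n^\omega b$ at full precision. Our algorithm also counts eigenvalues, but it makes most of its counts on matrices with short entries.

Section 2 describes the algorithm, and Section 3 analyses its basic operations. Section 4 contains the perturbation theorem on which the method rests: most of a cluster persists under perturbations far too large for the Bauer-Fike theorem. In Section 5 we deduce the convergence rate of the search for a cluster. Section 6 establishes the total cost and its consequences, and Section 7 reviews the results.

### Notation

The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and logarithms are binary. The closed disc with centre $c$ and radius $r$ is $D(c,r)$. We assume $n,b\ge2$.

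We fix $\omega\in[2,3]$ such that matrices of order $m$ with $p$-bit integer entries can be multiplied exactly in $m^\omega p\,(\log 2mp)^{O(1)}$ bit operations. Any $\omega$ above the exponent of matrix multiplication qualifies, as does $\omega=3$.

If $B$ has distinct eigenvalues $\lambda_i$ with spectral projectors $P_i$, we put $\chi(B)=\sum_i\|P_i\|$. Then

$$\|f(B)\|\le\chi(B)\max_i|f(\lambda_i)|.\tag{2}$$

Scaling the $i$th eigenvector to have norm $\|P_i\|^{1/2}$ gives an eigenvector matrix with $\|V\|_F\|V^{-1}\|_F=\chi(B)$. We call $B$ *$\beta$-regular* if

$$\|B\|\le3,\qquad \chi(B)\le2^\beta,\qquad |\lambda_i-\lambda_j|\ge2^{-\beta}\quad(i\ne j).$$

## 2 The Algorithm

Let $c_0\ge9$ be a constant, to be chosen in Section 6.1, and set

$$L=\lceil c_0\log nb\rceil,\qquad K=2^{2L},\qquad p_0=\max\{b+2,L\},\qquad\beta_0=13p_0,$$

$$h=\left\lceil\sqrt{\log\beta_0/\log L}\,\right\rceil,\qquad q=\lceil\beta_0^{1/h}\rceil,\qquad\eta=\frac1{8h}.$$

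The recursion on the precision has depth at most $h$, and each level divides the precision by at least $q$. Unless rounding is mentioned, the matrices below are exact mathematical objects. Section 3 shows how to approximate them.

We use two elementary procedures.

**Perturb$(B,p)$.** Round $B$ to a binary matrix within distance $2^{-p}$ in norm. To each entry add $2^{-5p-1}(x+\mathrm iy)$, where all $x,y$ are independent and uniform in $\{0,\dots,2^{3p}-1\}$.

**Count$(c,r)$.** Draw $j$ uniformly from $\{0,\dots,K-1\}$ and put $s=r(1+j/K)$. Return the disc $D(c,s)$ and the number of eigenvalues of the current matrix in it.

### 2.1 The Search for a Cluster

Let $B$ be $\beta$-regular of order $m\ge2$, and let $k$ be an integer with $m/2<k\le m$. A disc is *heavy* if it contains at least $k$ eigenvalues of $B$.

**Search$(B,\beta,k)$** maintains a heavy disc $D(c,r)$, initially $D(0,4)$. Put $p=\lfloor\beta/(13q)\rfloor$. Each *round* consists of a Jump, which is omitted if $p<L$, followed by a Shrink.

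**Shrink.** Call Count$(g,r/8)$ at the 289 points $g=c+(x+\mathrm iy)r/8$, where $x,y\in\{-8,\dots,8\}$. If some count is at least $k$, replace the current disc by the corresponding $D(g,r/4)$. Otherwise end the search and return the current disc.

**Jump.**

1. Draw $j$ uniformly from $\{0,\dots,K-1\}$ and put
$$z=c+r(2+j/K),\qquad t=\frac r{4K},\qquad M=t(B-zI)^{-1}.$$
2. Starting with $R_0=I$, determine the triangular factors, with positive diagonal, in the QR factorisations
$$\begin{pmatrix}R_i\\ R_iM^{2^i}\end{pmatrix}=Q_{i+1}R_{i+1},\qquad 0\le i<\lceil\log\beta\rceil .$$
With $R$ the last factor, put $C=RMR^{-1}$.
3. Let $\tilde C=\mathrm{Perturb}(C,p)$. Call Search$(\tilde C,13p,\lceil k-2\eta m\rceil)$, and let $\tilde w$ be the centre of the returned disc. If $|\tilde w|<1/(32K)$, end the Jump. Otherwise round $z+t/\tilde w$ to a binary number $\tilde c$, with error at most $2^{-\beta-1}$.
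4. By bisection on the integers from $-6$ to $\beta+3$, find an $i$ for which Count$(\tilde c,2^{-i})$ is at least $k$ and Count$(\tilde c,2^{-i-1})$ is less than $k$. These counts refer to $B$. If $2^{1-i}<r$, replace the current disc by $D(\tilde c,2^{1-i})$.

Thus a Jump magnifies the current disc, reduces the norm of the magnified matrix, and searches a short approximation to it. The answer is then checked against $B$.

### 2.2 The Division

The algorithm starts with $A_0=\mathrm{Perturb}(A,p_0)$. A block $B$ of order $m\ge2$, initially $A_0$, is treated as follows.

1. Call Search$(B,\beta_0,\lceil4m/5\rceil)$. Among the 289 discs of its last Shrink select one with the largest count. Let $P$ be the spectral projector for this disc.
2. Determine orthonormal bases $Q_1$ and $Q_2$ for the ranges of $P$ and $I-P$, as in Section 3.4.
3. Recursively compute eigenvector matrices $V_1,V_2$ for $Q_1^*BQ_1$ and $Q_2^*BQ_2$. Return $(Q_1V_1\;\;Q_2V_2)$ together with the eigenvalues of the two blocks.

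For a block of order one the eigenvector matrix is $1$.

### 2.3 Relation to Other Algorithms

The initial random perturbation and the overall pattern of division are taken from [1]. Projectors are computed by repeated squaring, in a form equivalent to the sign iteration of Roberts [14]. Step 2 of Jump is a truncated version of Rota's similarity to a contraction [15], evaluated with Smith's doubling [19].

For polynomials, splitting circles are due to Schönhage [17]. Neff and Reif [11] and Pan [12] obtained nearly optimal algorithms by locating massive clusters, so as to balance the factors. They use high derivatives of the polynomial. We avoid the characteristic polynomial, because determining a cluster of its roots to $b$ bits can require on the order of $nb$ bits in the coefficients.

Making progress on leading digits and then updating the full data is the principle of the greatest common divisor algorithms of Lehmer [9] and Schönhage [16]. Our contribution is to make this principle work for eigenvalues of non-normal matrices.

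## 3 The Basic Operations

Throughout, $m\le n\le 2^{L/9}$ and $L\le\beta\le\beta_0$. For each random choice we specify when it is *good*. Given that all earlier choices were good, this will happen with probability at least $1-2^{-L}$.

### 3.1 Chains of Matrix Operations

A *chain* is a list of matrices with at most $m$ rows and columns. Each member is an input, or arises from earlier members by addition, multiplication, conjugate transposition, inversion, or Cholesky factorisation. Scalars are treated as multiples of the identity. The chain has *height* $\gamma\ge\log 2m$ if every member, and the inverse of every factored member, has norm at most $2^\gamma$.

Each operation has Lipschitz constant $2^{O(\gamma)}$ within distance $2^{-O(\gamma)}$ of its arguments. For the Cholesky factorisation $H=R^*R$, where approximations to $H$ are kept Hermitian, this follows from

$$dR\,R^{-1}+(dR\,R^{-1})^*=R^{-*}\,dH\,R^{-1},$$

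because $dR\,R^{-1}$ is triangular with real diagonal. Hence each operation loses $O(\gamma)$ bits of absolute accuracy.

As in [6], we compute $R$ and $R^{-1}$ by halving. First factor $H_{11}$, then put $R_{12}=R_{11}^{-*}H_{12}$, and then factor $H_{22}-R_{12}^*R_{12}$. The remaining block of $R^{-1}$ is $-R_{11}^{-1}R_{12}R_{22}^{-1}$.

The eigenvalues of both smaller matrices lie between the extreme eigenvalues of $H$. For the computed Schur complement we allow a further factor of two. By the Lipschitz bounds it suffices to request $O(\gamma)$ additional bits from each recursive call, so the whole recursion needs $O(\gamma\log m)$ additional bits. Inversion reduces to this case, since $X^{-1}=R^{-1}R^{-*}X^*$ when $X^*X=R^*R$.

**Lemma 3.1.1** *A chain of length $O(L)$ and height $O(\beta)$ can be evaluated with error $2^{-a}$ from inputs with error $2^{-a-O(L\beta)}$. If $a\le\beta L^{O(1)}$, this takes $m^\omega\beta L^{O(1)}$ bit operations.*

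### 3.2 Random Perturbations

We need a version of the regularisation theorem in [1] with discrete perturbations and a very small probability of failure. A short argument suffices.

Let $f$ be a non-zero polynomial in $\nu$ complex variables. Draw the variables independently and uniformly from $N\times N$ square grids with spacing $\Delta$. By the Schwartz-Zippel lemma, $f$ vanishes at the sample with probability at most $\deg f/N^2$.

Now fix all variables but one. Unless the restriction of $f$ vanishes identically, which is covered by the preceding event, it has at most $\deg f$ roots. Each root is at distance less than $\Delta/2$ from at most one grid point. Hence, except with probability

$$(\nu+1)\deg f/N^2,\tag{3}$$

$f$ is non-zero at the sample and remains so when any single variable moves by less than $\Delta/2$.

Let $\|B\|\le1$ and $p\ge L$. The random matrix added by Perturb has norm at most $\sqrt2\,m2^{-2p-1}\le2^{-p}$. Apply (3) to the discriminant of the characteristic polynomial, with $\nu=m^2$, $\deg f\le m^2$ and $N=2^{3p}$. The exceptional probability is at most $2^{-p}$, and the choice is good if the exception does not occur.

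Put $\rho=\Delta/2=2^{-5p-2}$. After a good choice, let one entry vary in an open disc of radius $\rho$. The eigenvalues stay distinct, so they are holomorphic functions on the disc, and they are bounded by 3. The derivative of $\lambda_i$ with respect to entry $(x,y)$ is $(P_i)_{yx}$. Cauchy's estimate bounds it by $3/\rho$, whence

$$\chi\le3m^2/\rho\le12\cdot2^{7p}.$$

For $i\ne j$ the matrix $P_i-P_j$ has eigenvalue 1, and hence an entry of modulus at least $1/m$. On the corresponding disc, $g=\lambda_i-\lambda_j$ has no zeros, $|g|\le6$, and $|g'|\ge1/m$ at the centre. Cauchy's estimate for $\sqrt g$ gives, at the centre,

$$|g|\ge\frac{\rho^2|g'|^2}{24}\ge\frac{2^{-12p}}{384}.$$

Since $p\ge9$, we have proved the following.

**Lemma 3.2.1** *Let $\|B\|\le1$ and $p\ge L$. The output of Perturb$(B,p)$ has $O(p)$-bit entries and is within $2^{1-p}$ of $B$. If the random choice is good, the output is $13p$-regular.*

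### 3.3 Projectors and Counts

Consider Count$(c,r)$ for a $\beta$-regular $B$, where $|c|\le64$ and $2^{-\beta-4}\le r\le64$. Each distance $|\lambda_i-c|$ differs by less than $r/(2K)$ from at most one of the $K$ possible radii. We call the radius $s$ good if it differs from every such distance by at least $r/(2K)$. This fails with probability at most $m/K$.

For a good radius, the eigenvalues $\mu$ of $X=(B-cI)/s$ satisfy $\bigl||\mu|-1\bigr|\ge1/(4K)$, and so do their positive powers. The matrices $F_j=(I-X^{2^j})^{-1}$ obey

$$F_{j+1}=F_j^2(2F_j-I)^{-1}.$$

The eigenvalues of $F_j$ and $(2F_j-I)^{-1}$ are $1/(1-\mu^{2^j})$ and $(1-\mu^{2^j})/(1+\mu^{2^j})$. Their moduli are at most $1+8K$. By (2), the recurrence is a chain of height $O(\beta)$.

Let $P$ be the spectral projector for $D(c,s)$, and put $y=\exp(-2^j/(8K))$. Eigenvalues inside the disc give $|\mu|^{2^j}\le y$, and those outside give $|\mu|^{2^j}\ge1/y$. Once $y\le1/2$, inequality (2) yields

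$$\|F_j-P\|\le2^{\beta+1}y.$$

Thus $2L+\log(a+\beta)+O(1)$ steps give error $2^{-a}$. The count is the trace of $P$, and rounding an approximate trace gives it exactly.

**Lemma 3.3.1** *For $B,c,r$ as above and a good radius, Count is exact and costs $m^\omega\beta L^{O(1)}$ bit operations. For $a\le\beta L^{O(1)}$, the same cost suffices to compute $P$ with error $2^{-a}$ from an approximation to $B$ with error $2^{-a-O(L\beta)}$.*

### 3.4 Bases for Invariant Subspaces

Let $P$ be a spectral projector of rank $j\ge1$ of a $\beta$-regular $B$. Draw an $m\times j$ matrix $G$ whose entries have independent real and imaginary parts, uniform in $\{0,\dots,K-1\}$. We take as basis the orthonormal factor $Q$ in the QR factorisation of $PG$.

Write the compact SVD as $P=U\Sigma W^*$. The non-zero singular values of a projector are at least 1, so $\sigma_{\min}(PG)\ge\sigma_{\min}(W^*G)$.

Apply (3) to $f(G)=\det(W^*G)$ with $\Delta=1$, and call $G$ good if the exception does not occur. The exceptional probability is at most $(m^2+1)m/K^2\le2^{-L}$. Since $f$ is affine in each entry, its logarithmic partial derivatives at a good $G$ have modulus at most 2. These derivatives are the entries of $(W^*G)^{-1}W^*$. Hence

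$$\sigma_{\min}(PG)\ge1/(2m).$$

Consequently $Q$ and $Q^*BQ$ arise from $P,G,B$ by a chain of bounded length and height $O(\beta)$. The spectral projectors of $Q^*BQ$ are the matrices $Q^*P_iQ$ for the selected eigenvalues, so their norms do not increase.

**Lemma 3.4.1** *If $B$ is $\beta$-regular and $G$ is good, then $Q^*BQ$ is $\beta$-regular, and Lemma 3.1.1 applies to the computation of $Q$ and $Q^*BQ$.*

## 4 Persistence of Clusters

This section explains why the short matrix $\tilde C$ carries information about the eigenvalues of $B$.

### 4.1 The Effect of the QR Factorisations

Let $B$ be $\beta$-regular, $|c|\le 7$ and $2^{-\beta-1}\le r\le4$. The possible poles $z$ in a Jump are spaced $r/K$ apart. We call $z$ good if its distance from the spectrum is at least $r/(2K)=2t$. This fails with probability at most $m/K$.

For a good pole, $M$ has spectral radius at most $1/2$, and (2) gives $\|M^j\|\le2^{\beta-j}$. Let $J=2^{\lceil\log\beta\rceil}$. Induction on the QR factorisations shows that

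$$H=R^*R=\sum_{j=0}^{J-1}(M^j)^*M^j,\qquad I\preceq H\preceq2^{2\beta+1}I.$$

Since $\|M^J\|\le1$,

$$M^*HM=H-I+(M^J)^*M^J\preceq H,$$

which says that $\|RMR^{-1}\|\le1$. The condition number of $R$ is at most $2^{\beta+1}$, and $M$ has the same spectral projectors as $B$. The intermediate matrices $R_i^*R_i$ satisfy the same bounds as $H$, so each $R_i$ can be obtained as a Cholesky factor.

**Lemma 4.1.1** *For $B,c,r$ as above and a good pole, $C$ has the eigenvalues $t/(\lambda_i-z)$ and satisfies*

$$\|C\|\le1,\qquad\chi(C)\le2^{2\beta+1}.$$

*It arises from $B$ by a chain of length $O(L)$ and height $O(\beta)$.*

### 4.2 An Interpolation Inequality

Let $C=V\Lambda V^{-1}$ have order $m$, with $\|C\|\le1$ and $\|V\|\|V^{-1}\|\le\kappa$. Suppose that $D(w,\rho)$ contains at least $k$ eigenvalues of $C$, where $|w|\le1$ and $0<\rho<1$.

Fix a matrix $Z$ with $\|Z\|\le1$ and a number $u$ with $|u|=1$. The function

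$$F(\zeta)=\det\Bigl(C+(\rho/\kappa)^\zeta Z-(w+\rho^\zeta u)I\Bigr)$$

is entire, and it is bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

On $\operatorname{Re}\zeta=0$ the matrix has norm at most 4, so $|F|\le4^m$.

On $\operatorname{Re}\zeta=1$ we pass to the eigenvector basis, in which the perturbation has norm at most $\rho$. The $i$th column of the transformed matrix has norm at most $|\lambda_i-w|+2\rho$. This is at most $3\rho$ for $k$ columns and at most 4 for the others. Hadamard's determinant inequality gives $|F|\le4^m\rho^k$.

The three lines theorem now yields

$$|F(\tau)|\le4^m\rho^{\tau k},\qquad0<\tau\le1.$$

Every $E$ with $\|E\|\le(\rho/\kappa)^\tau$ has the form $(\rho/\kappa)^\tau Z$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $C+E$. Averaging $\log|F(\tau)|$ over $|u|=1$ and using Jensen's formula, we get

$$\prod_{i=1}^m\max\{|\mu_i-w|,\rho^\tau\}\le4^m\rho^{\tau k}.\tag{4}$$

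Let $0<\eta<1$, and let $k'$ of the $\mu_i$ lie in $D(w,\rho^{\eta\tau})$. Their factors in (4) are at least $\rho^\tau$, and the other factors are at least $\rho^{\eta\tau}$. If $\rho^{\eta\tau}\le1/4$, then

$$\rho^{\tau(k'+\eta m)}\le4^m\rho^{\tau k}\le\rho^{\tau(k-\eta m)}.$$

Therefore $k'\ge k-2\eta m$.

**Theorem 4.2.1** *Let $C$ be diagonalisable of order $m$, with $\|C\|\le1$ and an eigenvector matrix of condition number at most $\kappa$. Let $D(w,\rho)$ contain at least $k$ eigenvalues of $C$, where $|w|\le1$ and $0<\rho<1$. Suppose that $0<\tau\le1$ and*

$$\|E\|\le(\rho/\kappa)^\tau.$$

*Then the eigenvalues of $C+E$ satisfy (4). If $0<\eta<1$ and $\rho^{\eta\tau}\le1/4$, at least $k-2\eta m$ of them lie in $D(w,\rho^{\eta\tau})$.*

### 4.3 Consequences

We use the theorem with small $\tau$. Then $\kappa\|E\|$ can be enormous, and the Bauer-Fike theorem says nothing. Elsner's bound [8], which also rests on determinants, controls all eigenvalues, but only to within a multiple of $\|E\|^{1/m}$. By giving up a small fraction of the eigenvalues we obtain an exponent $\eta\tau$ that does not involve $m$.

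The exponent cannot be raised beyond $\tau$. Let $C$ have ones on the superdiagonal, $\rho^m$ in position $(m,1)$, and zeros elsewhere. Its eigenvalues have modulus $\rho$, and we may take $\kappa=\rho^{1-m}$. Changing the corner entry to $\rho^{\tau m}$ is an admissible perturbation, and it moves every eigenvalue to modulus $\rho^\tau$.

## 5 Convergence of the Search

In this section all random choices are assumed good. We consider a call Search$(B,\beta,k)$ that descends from a call with parameters $\beta_0$ and $\lceil4m/5\rceil$.

Each recursive call divides $\beta$ by at least $q$ and keeps $\beta\ge L$. Since $q^h\ge\beta_0$, the depth is at most $h$. At every depth, therefore,

$$k\ge4m/5-2\eta mh=11m/20>m/2.$$

Hence $k\ge2$, and *any two heavy discs share an eigenvalue*. By Lemmas 3.2.1 and 4.1.1, every recursive call receives a matrix with the required regularity.

Let $r_*$ be the smallest radius of a heavy disc. Regularity gives $r_*\ge2^{-\beta-1}$. We measure progress by

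$$d=\log(r/r_*),\qquad0\le d\le\beta+3.$$

The current disc and a smallest heavy disc share an eigenvalue $\lambda$, so

$$|\lambda-c|\le r,\qquad D(\lambda,2r_*)\text{ is heavy}.\tag{5}$$

Note that $r\le4$ is a power of two and $|c|\le7$. In a Jump, $|\tilde c|\le|c|+3r+8r+1\le52$. All centres have $O(\beta)$ bits, and all counts lie in the range of Lemma 3.3.1.

### 5.1 The Effect of One Shrink

Every point of $D(c,r)$ is within $\sqrt2\,r/16$ of one of the points $g$. If $r_*\le r/64$, then (5) and $\sqrt2/16+1/32<1/8$ show that some $D(g,r/8)$ is heavy. So the search can end only when $r<64r_*$.

When it ends, the 289 counted discs cover the heavy disc $D(c,r)$, and each contains fewer than $k$ eigenvalues.

**Lemma 5.1.1** *A Shrink either produces a heavy disc and lowers $d$ by 2, or ends the search. In the second case $r<64r_*$, and the largest count lies between $k/289$ and $k-1$.*

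### 5.2 The Effect of One Jump

Consider step 4 first. The count for $i=-6$ is $m$, and the count for $i=\beta+3$ is at most 1. Bisection keeps a count of at least $k$ at one end and a smaller count at the other, so it finds the required index. The disc $D(\tilde c,2^{1-i})$ is heavy, while $D(\tilde c,2^{-i-1})$ is not. Thus the proposed radius is at most four times that of any heavy disc centred at $\tilde c$.

Now put

$$\tau=\frac p{8\beta},\qquad x=\eta\tau d,$$

and assume $x\ge8L$. Let $\lambda$ be as in (5) and $w=t/(\lambda-z)$. From $r\le|\lambda-z|\le4r$ we get

$$\frac1{16K}\le|w|\le1.$$

Since $d\ge2$, each eigenvalue $\lambda'$ in $D(\lambda,2r_*)$ satisfies $|\lambda'-z|\ge r/2$. Hence

$$\left|\frac t{\lambda'-z}-w\right|\le\frac{t\cdot2r_*}{r\cdot r/2}\le2^{-d}.$$

So $C$ has at least $k$ eigenvalues in $D(w,\rho)$, where $\rho=2^{-d}$. By Lemma 4.1.1 we may take $\kappa=2^{2\beta+1}$. Then $\rho/\kappa\ge2^{-4\beta}$, and

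$$\|\tilde C-C\|\le2^{1-p}\le2^{-p/2}\le(\rho/\kappa)^\tau.$$

Theorem 4.2.1 shows that $D(w,2^{-x})$ is heavy for the recursive call. By Lemma 5.1.1 that call returns a heavy disc of radius at most $64\cdot2^{-x}$. The two discs intersect, so

$$|\tilde w-w|\le65\cdot2^{-x}\le\frac1{32K}.$$

In particular $|\tilde w|\ge1/(32K)$, and the Jump reaches step 4. As $\lambda=z+t/w$ and the rounding error is at most $r_*$,

$$|\tilde c-\lambda|\le\frac{t\,|\tilde w-w|}{|w|\,|\tilde w|}+r_*\le8320\,Kr2^{-x}+r_*.$$

Together with (5) and $r_*\le r2^{-x}$, this shows that $D(\tilde c,2^{14}Kr2^{-x})$ is heavy. Step 4 therefore finds a heavy disc of radius at most

$$2^{16+2L-x}r\le2^{-x/2}r.$$

**Theorem 5.2.1** *If all random choices are good, a Jump preserves heaviness and does not increase $d$. If moreover $d\ge8L/(\eta\tau)$, where $\tau=p/(8\beta)$, then*

$$d_{\rm new}\le\left(1-\frac{\eta\tau}2\right)d.$$

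The number of missing digits thus decreases geometrically, although the recursive call works at only a fraction of the precision.

### 5.3 The Cost of the Search

Suppose $p\ge L$. By Theorem 5.2.1, at most $1+2\ln(\beta+3)/(\eta\tau)$ rounds begin with $d\ge8L/(\eta\tau)$. By Lemma 5.1.1, at most $1+4L/(\eta\tau)$ rounds follow. Since $p\ge\beta/(26q)$, we have $1/(\eta\tau)=O(qh)$.

If $p<L$, then $\beta<13qL$, and Shrink alone ends the search in $O(qL)$ rounds. In both cases the number of rounds is at most $c_1qhL$ for an absolute constant $c_1$.

Apart from its recursive call, a round needs $O(L)$ counts and one evaluation of $C$. By Lemmas 3.1.1, 3.3.1 and 4.1.1, it costs $m^\omega\beta L^{O(1)}$ bit operations and uses $O(L\beta)$ bits of each entry of $B$.

At depth $i$ there are at most $(c_1qhL)^{i+1}$ rounds, each with $\beta\le\beta_0/q^i$. Since $h=O(L)$, the total cost is at most

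$$\sum_{i=0}^h(c_1qhL)^{i+1}\,m^\omega\,\frac{\beta_0}{q^i}\,L^{O(1)}\le m^\omega\beta_0\,q\,L^{O(h)}.$$

**Theorem 5.3.1** *Let $B$ be $\beta_0$-regular of order $m\ge2$. If all random choices are good, Search$(B,\beta_0,\lceil4m/5\rceil)$ takes $m^\omega\beta_0\,qL^{O(h)}$ bit operations. It supplies a disc with a good radius that contains between $m/400$ and $4m/5$ eigenvalues.*

## 6 The Cost of Diagonalisation

### 6.1 The Complete Algorithm

Assume first that all random choices are good. Then $A_0$ and all subsequent blocks are $\beta_0$-regular, by Lemmas 3.2.1 and 3.4.1. By Theorem 5.3.1, each division produces two blocks of order at most $399m/400$. So the division tree has depth $O(\log n)$.

Passing from a block to its children loses $O(L\beta_0)$ bits of accuracy. Assembling the eigenvectors loses $O(\log n)$ bits per level, because all exact eigenvector matrices have unit columns. It therefore suffices to start with accuracy $O(L^2\beta_0)$ bits.

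On each level of the tree the orders sum to at most $n$, and their $\omega$th powers sum to at most $n^\omega$. The total cost is

$$n^\omega\beta_0\,qL^{O(h)}.\tag{6}$$

By the definitions of $q$ and $h$,

$$qL^{O(h)}=2^{O(\sqrt{\log\beta_0\,\log L})}L^{O(1)}.\tag{7}$$

Next we bound the probability of failure. Up to the first bad choice, Section 5.3 limits the number of random choices to

$$O\bigl(nL(c_1qhL)^{h+1}\bigr).$$

From $q^h\le2^h\beta_0$ and (7), this is at most $(nbL)^{c_2}$, where $c_2$ does not depend on $c_0$. We choose $c_0$ so large that $(nbL)^{c_2}2^{-L}\le1/2$ for all $n,b\ge2$. Then all choices are good with probability at least $1/2$.

It remains to verify the output. Let $A_0=V\Lambda V^{-1}$ be the exact decomposition defined by a good run. The columns of $V$ are unit vectors, so the rows of $V^{-1}$ have norms $\|P_i\|$, and $\|V^{-1}\|_F\le2^{\beta_0}$.

Within the cost (6) we obtain $O(\beta_0)$-bit approximations $\hat V,\hat\Lambda,\hat W$ to $V,\Lambda,V^{-1}$, with $\hat\Lambda$ diagonal and Frobenius errors at most $2^{-4\beta_0}$. They satisfy

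$$\|\hat V\|_F\le2n,\qquad\|\hat W\|_F\le2^{\beta_0+1},\qquad\|I-\hat V\hat W\|_F\le\tfrac12,\qquad\|A_0\hat V-\hat V\hat\Lambda\|_F\le2^{-3\beta_0}.$$

These four inequalities can be tested exactly with a few matrix products. Whether or not the run was good, they imply $\|\hat V^{-1}\|\le2^{\beta_0+2}$ and

$$\|A-\hat V\hat\Lambda\hat V^{-1}\|\le2^{1-p_0}+2^{2-2\beta_0}\le2^{-b}.$$

We restart whenever a run breaks down, exceeds the budget (6), or fails the test. The expected number of runs is at most two. Substituting $\beta_0=O(b+\log n)$ in (6) and (7) gives the main result.

**Theorem 6.1.1** *Let $A$ be a complex matrix of order $n\ge2$ with $\|A\|\le1$, and let $b\ge2$. The randomised algorithm above reads $O(b+\log n)$ bits of each entry of $A$. It returns a non-singular $\hat V$ and a diagonal $\hat\Lambda$, with $O(b+\log n)$-bit entries, such that*

$$\|A-\hat V\hat\Lambda\hat V^{-1}\|\le2^{-b},\qquad\|\hat V\|,\ \|\hat V^{-1}\|\le2^{O(b+\log n)}.$$

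*Its expected number of bit operations is at most*

$$n^\omega\,b\;2^{O(\sqrt{\log b\,\log\log nb})}\,(\log nb)^{O(1)}=n^\omega b\,(nb)^{o(1)}.\tag{8}$$

### 6.2 Schur and Singular Value Decompositions

If $\hat V=QR$ is an exact QR factorisation, then $T=R\hat\Lambda R^{-1}$ is upper triangular and $\|A-QTQ^*\|\le2^{-b}$. Lemma 3.1.1 supplies $Q$ and $T$ to $O(b+\log n)$ bits.

For the SVD, apply Theorem 6.1.1 with $b+2$ in place of $b$. Among $n+1$ equally spaced shifts from $0$ to $2^{-b-2}$ there is one, $s$, with $|\hat\lambda_i+s|\ge2^{-b-3}/n$ for all $i$. Then $A_1=\hat V(\hat\Lambda+sI)\hat V^{-1}$ satisfies

$$\|A-A_1\|\le2^{-b-1},\qquad\|A_1^{-1}\|\le2^\gamma,\qquad\gamma=O(b+\log n).$$

Now determine a Schur basis $Q$ for $A_1^*A_1/4$ with backward error $2^{-b'}$, where $b'=b+2\gamma+\lceil\log n\rceil+3$. The Hermitian matrix $Q^*A_1^*A_1Q/4$ is within $2^{-b'}$ of a triangular matrix, so all its off-diagonal entries have modulus at most $2^{-b'}$.

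Write $A_1Q=U\Sigma$, where $\Sigma$ is diagonal and holds the column norms. These norms are at least $2^{-\gamma}$, and hence

$$\|U^*U-I\|\le n2^{2+2\gamma-b'}\le2^{-b-1}.$$

It remains to evaluate the factors in $A_1=U\Sigma Q^*$ by Lemma 3.1.1 and to round them.

**Corollary 6.2.1** *Under the assumptions of Theorem 6.1.1, each of the following can be computed in expected time (8).*

1. *Approximations, with error $2^{-b}$, to a unitary $Q$ and an upper triangular $T$ satisfying $\|A-QTQ^*\|\le2^{-b}$.*
2. *Complex matrices $\hat U,\hat Q$ and a non-negative diagonal $\hat\Sigma$ for which $\|A-\hat U\hat\Sigma\hat Q^*\|$, $\|\hat U^*\hat U-I\|$ and $\|\hat Q^*\hat Q-I\|$ are at most $2^{-b}$.*

In particular, suppose a non-singular matrix has condition number at most a given $\kappa$. After scaling, the choice $b=\log(n\kappa/\delta)+O(1)$ gives all its singular values to relative accuracy $\delta$. The cost is almost linear in $\log(\kappa/\delta)$.

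For singular values alone, Weyl's inequality would control the clusters. Theorem 4.2.1 is needed because of non-normality.

### 6.3 Relation to Matrix Multiplication

Let $X$ and $Y$ have order $n$ and entries of modulus at most 1. Define

$$T=\begin{pmatrix}D_1&X&0\\&D_2&Z\\&&D_3\end{pmatrix},\qquad Z_{ij}=(n+j-i)Y_{ij},$$

where $D_1,D_2,D_3$ are diagonal and together hold $1,2,\dots,3n$ in this order. The eigenvector for the eigenvalue $2n+j$ whose last block is $e_j$ has middle block $Ye_j$. The entries of its first block are

$$\frac{(XY)_{ij}}{2n+j-i}.$$

The corresponding left eigenvector is $e_{2n+j}^T$, so this right eigenvector is column $2n+j$ of the spectral projector.

On circles of radius $1/2$ about the eigenvalues, the resolvent of $T$ has norm $n^{O(1)}$, because its expansion about the diagonal part has only three terms. By the contour integral formula, a perturbation of norm $\delta\le n^{-O(1)}$ changes each spectral projector by at most $n^{O(1)}\delta$. The columns of $\hat V$ are exact eigenvectors of such a perturbed matrix, so rescaling them recovers $XY$. Normalising $T$ costs another $O(\log n)$ bits.

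**Proposition 6.3.1** *For $X,Y$ as above, the entries of $XY$ can be obtained with error $2^{-b}$ from one diagonalisation of order $3n$ with backward error $2^{-b-O(\log n)}$, together with $O(n^2)$ scalar operations on $O(b+\log n)$-bit numbers.*

Thus an algorithm for (1) that is polynomially faster than $n^\omega b$ would yield a correspondingly faster algorithm for multiplying matrices.

## 7 Summary

We have shown that any complex matrix of norm at most one can be diagonalised with backward error $2^{-b}$ in $n^\omega b\,(nb)^{o(1)}$ expected bit operations. The same bound holds for its Schur and singular value decompositions.

The conflict between balance and separation is resolved by locating, up to a constant factor in the radius, the smallest disc that holds most of the spectrum. Three facts make this affordable:

- A few QR factorisations transform the magnified matrix into a contraction.
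- Most of an eigenvalue cluster of a contraction survives truncation, with a radius whose logarithm scales with the fraction of digits retained.
- A search on the truncated matrix therefore removes a fixed fraction of the missing digits, until few enough remain for direct subdivision.

The result concerns asymptotic cost. Its constants are large, and we have not tested the method numerically. We leave open whether the factor $(nb)^{o(1)}$ can be replaced by a power of $\log nb$, and whether the bound can be attained without randomisation.
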